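\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Latent-Dimension Threshold for Training Wide\\ Deep Operator Networks on Arbitrary Sampling Patterns}
\author{Claude}
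\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Operator Network (DON) is the inner product of two networks with $K$ outputs each, so its loss is non-convex in those outputs at every width. When different input functions are observed at different locations, the loss is that of a matrix completion problem, and gradient trajectories can escape to infinity. We determine how large $K$ must be for width to overcome this. Suppose that each input function is observed at no more than $q$ locations. If $K\ge q$, then for every sampling pattern, all labels and any number of input functions, gradient descent with a vanishingly small perturbation trains a DON of large width $m$ to loss $m^{-c}$, where $c>0$ does not depend on $m$. No regularizer and no assumption on the iterates is needed. If $K<q$, there are exactly realizable data on which it fails at every large width, with probability as close to one as we wish. The positive result follows from a general theorem: on every nonnegative polynomial loss, perturbed gradient descent escapes from saddle points at infinity. The proof rests on a new regularity estimate for polynomial gradient flows whose constants do not depend on the coefficients.
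\end{abstract}

\section{Introduction}
\label{sec:intro}

Deep Operator Networks (DONs)~\citep{lu} learn maps between function spaces. A branch net encodes the input function, a trunk net encodes the output location, and the prediction is the inner product of the two codes in $\R^K$. One attraction of this design is that the training data need not lie on a common grid: each input function may come with its own output locations.

Cisneros-Velarde, Shrimali and Banerjee~\citep{csb} studied gradient descent (GD) on DONs in this generality and argued that width helps. Their guarantee is conditional. It assumes that the iterates stay near the initialization and that the average gradient of the predictor stays large, and its contraction factor involves a quantity that is only known to be less than one. Unconditional kernel analyses~\citep{xu} instead let $K$ grow polynomially with the size of the data set. This leaves a basic question open: \emph{for which latent dimensions $K$ does width alone make training succeed?}

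\textbf{We show that the threshold is exactly the number $q$ of output locations per input function.}
\begin{itemize}
\item If $K\ge q$, GD with a vanishingly small perturbation drives the loss of a wide DON to zero as the width grows, for every sampling pattern and all labels (Theorem~\ref{theo:don}). The condition on $K$ involves neither the number of input functions nor the size of the grid.
\item If $K<q$, there are data that the DON can fit exactly, but on which the same algorithm fails with high probability at every large width (Theorem~\ref{theo:fail}).
\item If $K$ exceeds $q$ plus the largest number of input functions that share a location, the width and the number of iterations are polynomial in all problem parameters (Theorem~\ref{theo:poly}).
\end{itemize}

\textbf{The main difficulty is that the iterates need not be bounded.} Even for $K\ge q$, some gradient trajectories run to infinity while the loss tends to a positive limit. A short computation finds a direction of negative curvature at such \emph{saddle points at infinity}. At distance $r$, however, the curvature it guarantees is only of order $-r^{-2}$, while the Hessian may have norm $r^2$. Such a weak instability needs time $r^2$ to act. In that time the unstable direction could rotate many times, and rapid rotation can stabilize a system that is unstable at every instant. Neither the stable manifold theorem nor the usual analysis of perturbed GD excludes this.

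\textbf{Our main tool is a proof that polynomial gradient flows cannot oscillate quickly all the time} (Theorem~\ref{theo:flat}). However stiff the polynomial, every trajectory has a long stretch on which it is extremely close to a polynomial curve of bounded degree. On that stretch the Hessian rotates slowly, so negative curvature produces instability. This gives an optimization framework for \emph{every} nonnegative polynomial loss, with no assumption of coercivity or of global smoothness (Theorem~\ref{theo:frame}).

The results have two limitations. First, the positive results need a perturbation. It may be as small as $\exp(-m^{c})$, but we do not prove that it can be removed. Second, at the threshold the exponents depend on the data and our constants are not explicit. Only Theorem~\ref{theo:poly} has exponents that are uniform over the data.

\textbf{Paper Organization}. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:frame} presents the framework, Section~\ref{sec:don} applies it to DONs, and Section~\ref{sec:fail} shows that the threshold is sharp. Section~\ref{sec:comp} compares the available guarantees and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

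\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\lmin$ for the least eigenvalue, and $\B$ for the closed unit ball of $\R^D$. The positive constants $c$ and $C$ may change from line to line.

\section{Related Work}
\label{sec:related}

\textbf{Optimization of neural operators.} The closest work is~\citep{csb}, which adapts the restricted strong convexity method of~\citep{banerjee} and identifies the interaction between branch and trunk as the central obstacle. Xu, Li and Huang~\citep{xu} prove linear convergence for shallow operator networks on a common grid through the neural tangent kernel (NTK)~\citep{jacot}. Nguyen and M\"ucke~\citep{nguyen} obtain statistical rates for shallow neural operators in the kernel regime. Heinlein and Taraz~\citep{heinlein} study the error of DONs on a common grid by viewing them as matrix factorizations.

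\textbf{Factorization and completion.} Global convergence is known for fully observed low-rank matrices~\citep{yedu} and for wide two-layer linear networks~\citep{zhang}. Benign landscapes for completion are known under random sampling, incoherence and regularization~\citep{ge}. For general patterns, trajectories can diverge~\citep{razin}, and there can be spurious local minima at infinity~\citep{josz}. Our lower bound adapts the determinant barrier of Razin and Cohen~\citep{razin}.

\textbf{Saddle points.} Randomly initialized GD almost surely does not converge to a finite strict saddle~\citep{lee,musat}, although escaping may take exponential time~\citep{du}. Perturbed GD escapes quickly when the gradient and Hessian are Lipschitz~\citep{jin17,jin21}, even with very small perturbations~\citep{ma}. We use the coupling idea of~\citep{jin17}. We know of no earlier theorem on escaping saddle points at infinity whose negative curvature tends to zero.

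\textbf{Semialgebraic gradient flows.} The classical results bound the length of a trajectory~\citep{loj,kurdyka,dk} or of its radial projection~\citep{kmp}. Theorem~\ref{theo:flat} gives control to every order, on a subinterval. Its proof uses the curves of least slope from~\citep{kurdyka,dk}, a projection formula in the spirit of~\citep{bolte,schechtman}, and improvement of flatness by compactness, a method from elliptic regularity theory~\citep{caffarelli}.

\section{Learning Deep Operator Networks}
\label{sec:setup}

The data consist of $n$ input functions, represented by vectors $u_1,\dots,u_n$ of sensor values, and $M$ distinct output locations $y_1,\dots,y_M$. A label $Y_{ij}\in\R$ is given for each pair in a \emph{sampling pattern} $\Omega\subseteq[n]\times[M]$. Input $i$ is observed at $q_i\ge1$ locations, and location $j$ is used by $n_j\ge1$ inputs. We define
\[
\kappa(\Omega):=\max_{(i,j)\in\Omega}\min\{q_i,n_j\}\ \le\ \max_i q_i .
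\]

The branch and trunk nets have separate weights, depth $L\ge2$ and width $m$. Each maps its input $\alpha^{(0)}$ to $W^{(L)}\alpha^{(L-1)}/\sqrt m\in\R^K$, where
\[
\alpha^{(1)}=\phi\big(W^{(1)}\alpha^{(0)}\big),\qquad
\alpha^{(l)}=\phi\big(W^{(l)}\alpha^{(l-1)}/\sqrt m\big)\quad(2\le l<L).
\]
Let $\theta\in\R^p$ collect all weights. Let $f_i\in\R^K$ be the branch output at $u_i$, and $g_j\in\R^K$ the trunk output at $y_j$. We stack these vectors into $z(\theta)\in\R^D$, where $D=(n+M)K$. The empirical loss of~\citep{csb} is $\cL(\theta)=\ell(z(\theta))$, with
\begin{equation}
\label{eq:loss}
\ell(z)=\sum_{(i,j)\in\Omega}w_{ij}\big(\ip{f_i}{g_j}-Y_{ij}\big)^2,\qquad w_{ij}=\frac1{nq_i}.
\end{equation}

\begin{asmp}[\textbf{Activation and inputs}]
\label{asmp:act}
The activation $\phi$ is $1$-Lipschitz, has a Lipschitz derivative, and is not a polynomial. The $u_i$ are pairwise non-parallel unit vectors, and so are the $y_j$.
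\end{asmp}

Any distinct inputs can be put in this form by appending a constant coordinate and normalizing.

\begin{asmp}[\textbf{Initialization}]
\label{asmp:init}
All weights are independent. The hidden weights are $N(0,1)$, and the entries of $W^{(L)}$ are $N(0,s^2)$ for some $s\in[0,1]$.
\end{asmp}

The choice $s=1$ is the NTK initialization. The choice $s=m^{-1/2}$ gives output rows of norm about one, as in~\citep{csb}. We train all layers with the perturbed GD of~\citep{jin21},
\begin{equation}
\label{eq:pgd}
\theta_{k+1}=\theta_k-\eta\big(\nabla\cL(\theta_k)+\xi_k\big),\qquad \xi_k\sim N(0,\sigma^2I/p)\ \text{ independent},
\end{equation}
for $T/\eta$ steps, which we take to be an integer. We call $(T,\eta,\sigma)$ \emph{$(a,A)$-admissible} if
\[
T\ge A,\qquad \eta,\sigma\le T^{-A},\qquad \log\frac{p}{\eta\sigma}\le T^{a}.
\]

\section{Optimization Convergence Framework}
\label{sec:frame}

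In this section $\ell$ is any nonnegative polynomial on $\R^D$, the map $z:\R^p\to\R^D$ is continuously differentiable with Jacobian $J$, and $\cL=\ell\circ z$. The starting point $\theta_0$ is fixed, and $J_0=J(\theta_0)$. We need two conditions. Neither refers to the iterates.

\begin{cond}[\textbf{Non-degeneracy}]
\label{cond:nd}
For some $\lambda\in(0,1]$, we have $|z(\theta_0)|\le\lambda^{-1}$ and $\lambda I\preceq J_0J_0^\top\preceq\lambda^{-1}I$.
\end{cond}

\begin{cond}[\textbf{Near-linearity}]
\label{cond:lin}
The Jacobian $J$ is $\omega$-Lipschitz on the ball of radius $T$ around $\theta_0$.
\end{cond}

Both conditions hold, with $\omega=0$, for $z(\theta)=\theta$. The framework therefore includes the direct minimization of $\ell$.

Far from the origin, a small gradient and a nearly positive Hessian say little about the loss. We use a stronger notion, which measures both on the length scale of the point itself.

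\begin{defn}[\textbf{Scale-free stationarity}]
\label{defn:sf}
A point $z$ is \emph{scale-free $\varepsilon$-stationary} if
\[
(1+|z|)\,|\nabla\ell(z)|\le\varepsilon\qquad\text{and}\qquad(1+|z|)^2\,\lmin\big(\nabla^2\ell(z)\big)\ge-\varepsilon .
\]
\end{defn}

\begin{theo}[\textbf{Escape from saddle points at infinity}]
\label{theo:frame}
For every nonnegative polynomial $\ell$ and every $\lambda\in(0,1]$ there are $a,A>0$ with the following property. Suppose that Conditions~\ref{cond:nd} and~\ref{cond:lin} hold with $\omega\le T^{-A}$, and that $(T,\eta,\sigma)$ is $(a,A)$-admissible. Then, with probability at least $1-1/T$,
\begin{itemize}
\item[(a)] $z(\theta_k)$ is scale-free $T^{-a}$-stationary for some $k\le T/\eta$;
\item[(b)] $\cL(\theta_{k'})\le\cL(\theta_k)+1/T$ for all $k\le k'\le T/\eta$.
\end{itemize}
\end{theo}

The proof is in Appendix~\ref{app:frame}. It rests on the following deterministic result, proved in Appendix~\ref{app:flat}.

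\begin{theo}[\textbf{Flat windows}]
\label{theo:flat}
For all positive integers $D,d,\nu$ there is $c_0>0$ with the following property. Let $f$ be a polynomial of degree at most $d$ on $\R^D$, let $h\in(0,1]$, and let $x:[0,1]\to\B$ be a Lipschitz curve with
\[
|x'+\nabla f(x)|\le c_0h^{\nu}\quad\text{almost everywhere.}
\]
Then there are an interval $I\subseteq[0,1]$ with $|I|\ge c_0h$ and a polynomial curve $\gamma$ of degree at most $\nu$ such that $|x-\gamma|\le h^\nu$ on $I$.
\end{theo}

\begin{remark}[The role of the gradient structure]
The constant $c_0$ does not depend on the coefficients of $f$. No such statement holds for general polynomial vector fields, as a fast rotation of the plane shows.\qed
\end{remark}

Theorem~\ref{theo:frame} follows in three steps. First, there is a period whose duration exceeds the squared radius of the trajectory by a power of $T$. Second, by Theorem~\ref{theo:flat}, this period contains a flat window that is almost as long. Third, a perturbed trajectory is very unlikely to follow a polynomial curve through a window in which the negative curvature is always much larger than the inverse length of the window.

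\section{Optimization Analysis for DON}
\label{sec:don}

We first check the two conditions. As $m\to\infty$, the Gram matrix of the initial features $\alpha^{(L-1)}/\sqrt m$ of each network converges. Let $\lambda_0$ be the minimum of $1$ and the least eigenvalues of the two limits.

\begin{lemm}[\textbf{Wide DONs}]
\label{lemm:wide}
Under Assumptions~\ref{asmp:act} and~\ref{asmp:init}, $\lambda_0>0$. Let $\delta\in(0,1)$, $m\ge(D/(\lambda_0\delta))^C$ and $1\le T\le\sqrt m$. With probability at least $1-\delta/2$, Conditions~\ref{cond:nd} and~\ref{cond:lin} hold with
\[
\lambda=c\lambda_0\delta/D,\qquad \omega=C\sqrt D\,T^{L}\log m/\sqrt m .
\]
Here $c$ and $C$ depend only on $L$ and $\phi$.
\end{lemm}

Such estimates are standard~\citep{liu,banerjee}, and we give a proof in Appendix~\ref{app:don}. The next lemma is where the threshold appears.

\begin{lemm}[\textbf{Landscape}]
\label{lemm:land}
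Let $\ell$ be as in~\eqref{eq:loss}, with arbitrary weights $w_{ij}\in(0,1]$. If $K\ge\kappa(\Omega)$ and $z$ is scale-free $\varepsilon$-stationary with $0\le\varepsilon\le1$, then $\ell(z)\le2\varepsilon\sum_{(i,j)\in\Omega}w_{ij}^{-1}$.
\end{lemm}

\begin{proof}
Put $\rho_{ij}=w_{ij}(\ip{f_i}{g_j}-Y_{ij})$ and $Z=1+|z|$. The second derivative of $\ell$ in a direction $(\dot f,\dot g)$ is
\begin{equation}
\label{eq:hess}
2\sum_\Omega w_{ij}\big(\ip{\dot f_i}{g_j}+\ip{f_i}{\dot g_j}\big)^2+4\sum_\Omega\rho_{ij}\ip{\dot f_i}{\dot g_j}.
\end{equation}
Fix $i$ with $q_i\le K$, and suppose that $\rho=(\rho_{ij})_{j:(i,j)\in\Omega}$ is nonzero. Let $G$ be the $q_i\times K$ matrix whose rows are the corresponding $g_j$. Then $\nabla_{f_i}\ell=2G^\top\rho$. There is a unit vector $v$ with $|Gv|\le|\nabla\ell|/(2|\rho|)$. Indeed, $G$ has a kernel if $q_i<K$, and otherwise $G$ is square and has the same singular values as $G^\top$.

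Take $\dot f_i=v$, take $\dot g_j=-\rho_{ij}v/(2Z^2)$ for $(i,j)\in\Omega$, and set all other components to zero. This direction has squared norm at most $1+|\rho|^2/4$, and~\eqref{eq:hess} is at most
\[
4|Gv|^2+\frac{|\rho|^2|z|^2}{Z^4}-\frac{2|\rho|^2}{Z^2}\le\frac1{Z^2}\Big(\frac{\varepsilon^2}{|\rho|^2}-|\rho|^2\Big).
\]
Stationarity gives $|\rho|^2-\varepsilon^2/|\rho|^2\le\varepsilon+|\rho|^2/4$, and so $|\rho|^2\le2\varepsilon$. The same argument applies to each location $j$ with $n_j\le K$. Since $K\ge\kappa(\Omega)$, we get $\rho_{ij}^2\le2\varepsilon$ on all of $\Omega$. Finally, $\ell=\sum_\Omega\rho_{ij}^2/w_{ij}$.
\end{proof}

\begin{theo}[\textbf{Global convergence at the threshold}]
\label{theo:don}
Consider Assumptions~\ref{asmp:act} and~\ref{asmp:init}, any sampling pattern and any labels, and let $K\ge\kappa(\Omega)$. For every $\delta\in(0,1)$ there are $a,A>0$, independent of $m$ and $s$, such that the following holds. If $m\ge T^A$ and $(T,\eta,\sigma)$ is $(a,A)$-admissible, then with probability at least $1-\delta$,
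\[
\cL(\theta_{T/\eta})\le T^{-a}.
\]
\end{theo}

\begin{proof}
Let $a',A'$ be the constants of Theorem~\ref{theo:frame} for the loss~\eqref{eq:loss} and the value of $\lambda$ in Lemma~\ref{lemm:wide}. For large $A$, that lemma gives $\omega\le T^{-A'}$, and $1/T\le\delta/2$. Theorem~\ref{theo:frame} and Lemma~\ref{lemm:land} then bound the final loss by $2T^{-a'}\sum_\Omega w_{ij}^{-1}+1/T$. Take $a=\min\{a',1\}/2$ and increase $A$.
\end{proof}

\begin{remark}[The benefit of width]
Take $T\approx m^{1/A}$ and $\eta=\sigma=1/m$. For every large $m$, at most $m^2$ steps bring the loss below $m^{-c}$. The same holds for perturbations as small as $\exp(-m^{c})$.\qed
\end{remark}

\begin{remark}[Matrix completion]
With $z(\theta)=\theta$, the same proof applies to unregularized matrix completion. For any pattern, any entries and \emph{any} starting point, perturbed GD reaches arbitrarily small loss when the factors have at least $\kappa(\Omega)$ columns.\qed
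\end{remark}

For larger $K$ the negative curvature no longer decays at infinity, and the exponents become uniform. The next condition costs about a factor of two when no location is shared by more than $q$ inputs.

\begin{theo}[\textbf{Polynomial width and time}]
\label{theo:poly}
Consider Assumptions~\ref{asmp:act} and~\ref{asmp:init}, and let $K>q_i+n_j$ for all $(i,j)\in\Omega$. For $\varepsilon,\delta\in(0,1)$, put
\[
P=D+\max_\Omega|Y_{ij}|+\frac1{\lambda_0}+\frac1\varepsilon+\frac1\delta+\log\frac p{\eta\sigma}.
\]
There is a constant $A$, depending only on $L$ and $\phi$, such that $T\ge P^A$, $m\ge T^A$ and $\eta,\sigma\le T^{-A}$ imply $\cL(\theta_{T/\eta})\le\varepsilon$ with probability at least $1-\delta$.
\end{theo}

The proof is in Appendix~\ref{app:don}.

\section{Failure Below the Threshold}
\label{sec:fail}

If $K<q$, some labels cannot be fitted at all. The next theorem, proved in Appendix~\ref{app:fail}, shows that training can fail even on labels that can be fitted.

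\begin{theo}[\textbf{Width does not help below the threshold}]
\label{theo:fail}
Fix $K\ge1$, $s\in(0,1]$ and $\delta\in(0,1)$, and consider Assumptions~\ref{asmp:act} and~\ref{asmp:init}. There are a data set with $\max_iq_i=K+1$ and a constant $A$ such that the following holds. If $m\ge T^A$ and $(T,\eta,\sigma)$ is $(1,A)$-admissible, then $\min_\theta\cL(\theta)=0$, but with probability at least $1-\delta$,
\[
\cL(\theta_k)\ge\frac1{200(K+1)^2}\qquad\text{for all }k\le T/\eta .
\]
For gradient flow and every large $m$, the same bound holds at all times $t\ge0$, with the same probability.
\end{theo}

\begin{remark}[Divergence does occur]
The trajectory is caught in a region that contains no critical point of $\ell$. Gradient flow on $\ell$ in that region therefore runs to infinity. Appending a zero coordinate to every $f_i$ and $g_j$ gives divergent trajectories with positive limiting loss at the threshold itself. These are the saddle points at infinity that Theorem~\ref{theo:frame} must handle.\qed
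\end{remark}

\section{Comparison with Earlier Guarantees}
\label{sec:comp}

Table~\ref{tab:comp} lists the guarantees for DONs discussed above.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & \textbf{Pattern} & \textbf{Latent dimension} & \textbf{Algorithm} & \textbf{Conclusion}\\
\midrule
\citep{csb} & any & any & GD & loss decreases, given hypotheses on the iterates\\
\citep{xu} & full grid & $\gtrsim(nq)^4$ & GD & loss tends to $0$ (shallow networks)\\
Theorem~\ref{theo:don} & any & $\ge q$ & perturbed GD & loss at most $m^{-c}$\\
Theorem~\ref{theo:poly} & any & $>q+\max_jn_j$ & perturbed GD & polynomial width and time\\
Theorem~\ref{theo:fail} & worst case & $<q$ & perturbed GD, flow & failure on realizable data\\
\bottomrule
\end{tabular}
\caption{Optimization guarantees for wide DONs.}
\label{tab:comp}
\end{table}

For a feedforward network or a Fourier Neural Operator, the square loss is convex in the outputs, so near-linearity and non-degeneracy already give convergence. For a DON they only reduce training to a preconditioned completion problem. The second sum in~\eqref{eq:hess} is the interaction term that~\citep{csb} controls by restricting the set of directions. It does not vanish as the width grows. In our analysis it supplies the negative curvature through which the iterates escape.

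\section{Conclusion}
\label{sec:concl}

Width makes DON training succeed on all realizable data with $q$ locations per input exactly when $K\ge q$. The reason is that perturbed GD escapes from saddle points at infinity on every nonnegative polynomial loss. It remains open whether random initialization can replace the perturbation, and whether the exponents at $K=q$ can be made independent of the data.

\appendix

\section{Regularity of Polynomial Gradient Flows}
\label{app:flat}

\subsection{Semialgebraic Preliminaries}

A collection of sets, or of graphs of functions, has \emph{bounded complexity} if its members are fibers of a single semialgebraic set. Polynomials of bounded degree in a fixed number of variables are an example, with no bound on their coefficients. We use the following facts.
\begin{itemize}
\item[(F1)] Bounded complexity is preserved by first-order definitions with real parameters, by semialgebraic selection of a point from each nonempty fiber, and by $C^1$ cylindrical cell decomposition. A subset of $\R$ of bounded complexity has a bounded number of components. The domain of a one-variable function $u$ of bounded complexity splits into boundedly many points and intervals on which $u$ is $C^1$ with monotone coordinates. In particular, $\int|u'|\le C\sup|u|$. See~\citep{vdd}.
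\item[(F2)] A semialgebraic set splits into finitely many $C^\infty$ semialgebraic manifolds on which given semialgebraic functions are $C^\infty$. The frontier of a nonempty semialgebraic set has smaller dimension than the set. See~\citep{bcr}.
\item[(F3)] A Hausdorff limit of compact sets of bounded complexity is semialgebraic~\citep{brocker,lion}. Mapping Euclidean space onto an open ball, we get the same statement for Kuratowski limits of closed sets. Every sequence of closed sets has a Kuratowski convergent subsequence.
\end{itemize}
In this appendix, constants depend only on the dimension and on the degrees or complexities involved. The variable $y$ ranges over $\R^D$, and $\tau$ is time.

\begin{lemm}[\textbf{Dependence on time}]
\label{lemm:time}
Let $I\subseteq[0,1]$ be an interval, and let $U(\tau,y)$ be $C^1$ near a set $\mathcal D\subseteq I\times\B$. Suppose that $U$ and $\mathcal D$ have bounded complexity and that $|U|\le N$ on $\mathcal D$. Then $I$ has a closed subinterval $I'$ with $|I'|\ge c|I|$ such that
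\[
|\partial_\tau U|\le\frac{C(1+N)}{|I|}\big(1+|\nabla_yU|\big)\qquad\text{on }\mathcal D\cap(I'\times\B).
\]
\end{lemm}

\begin{proof}
Let $E$ be the set of $\tau$ for which some $(\tau,y)\in\mathcal D$ has $|\partial_\tau U|>N'(1+|\nabla_yU|)$. Select such a point $y(\tau)$, and put $u(\tau)=U(\tau,y(\tau))$. At all but finitely many points of $E$ we have $|\partial_\tau U|\le|u'|+|\nabla_yU||y'|$, and therefore $N'\le|u'|+|y'|$. By (F1), the measure of $E$ is at most $C(1+N)/N'$. Choose $N'$ so that this equals $|I|/2$. The set $I\setminus E$ has boundedly many components, and one of them contains $I'$.
\end{proof}

\subsection{An Energy Bound}

The next lemma holds however large the potential is.

\begin{lemm}[\textbf{Bounded energy on a subinterval}]
\label{lemm:energy}
Let $V(\tau,y)$ be a polynomial of bounded degree. Let $y:[0,1]\to\B$ be Lipschitz with $|y'+\nabla_yV(\tau,y)|\le1$ almost everywhere. There are a closed interval $I$ with $|I|\ge c$ and a $C^1$ function $v_*$ on $I$ of bounded complexity such that $U=V-v_*(\tau)$ and $u(\tau)=U(\tau,y(\tau))$ satisfy
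\[
|u|\le C,\qquad u'\le C,\qquad \int_I|\nabla U(\tau,y(\tau))|^2\,d\tau\le C .
\]
Here $\nabla U$ is the gradient in both $\tau$ and $y$.
\end{lemm}

\begin{proof}
For $v\in V(\tau,\B)$, select a point $\Gamma(\tau,v)$ that minimizes $|\nabla_yV(\tau,\cdot)|$ on $\{y\in\B:V(\tau,y)=v\}$. Let $\psi(\tau,v)$ be the minimum. Let $N$ be a large number, to be chosen last. It enters only as a real parameter, so it does not affect any complexity bound.

Take a $C^1$ cylindrical decomposition of the $(\tau,v)$-plane. Over some interval of length at least $c$, the domain of $\Gamma$ consists of the graphs of $C^1$ functions $v_1<\dots<v_l$, with $l\le C$, and the open bands between them. We can arrange that on each band $\Gamma$ is $C^1$, one fixed coordinate $\Gamma_i$ has the largest $|\partial_v\Gamma_i|$, this derivative has constant sign, and either $\psi\le N$ throughout or $\psi>N$ throughout. Differentiating $V(\tau,\Gamma(\tau,v))=v$ gives
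\begin{equation}
\label{eq:talweg}
1\le\psi\,|\partial_v\Gamma|\le\sqrt D\,\psi\,|\partial_v\Gamma_i| .
\end{equation}
For each band, put $W(\tau,y)=\pm\Gamma_i(\tau,V(\tau,y))$, with the sign of $\partial_v\Gamma_i$. This function is defined where $(\tau,V)$ lies in the band, and $|W|\le1$.

Apply Lemma~\ref{lemm:time} in turn to each $W$, and to each $U_j=V-v_j$ on $\{|U_j|\le1\}$. We obtain an interval of length at least $c$ over which each of these functions satisfies $|\partial_\tau\cdot|\le N_0(1+|\nabla_y\cdot|)$. Along the trajectory, whenever $|U_j|\le1$,
\begin{equation}
\label{eq:energy}
\frac{d}{d\tau}U_j\le N_0(1+|\nabla_yV|)-|\nabla_yV|^2+|\nabla_yV|\le N_1-\tfrac12|\nabla_yV|^2 .
\end{equation}
Take a subinterval of length less than $1/N_1$, and split it into $2l+1$ equal pieces of length at least $c_1$. The constants $N_0$, $N_1$ and $c_1$ do not depend on $N$. We follow the graph of $\tau\mapsto V(\tau,y(\tau))$, and there are three cases.

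\emph{Case 1: over every piece, the graph meets some $v_j$.} Among the $l+1$ odd-numbered pieces, two share an index $j$. So $U_j$ vanishes along the trajectory at two times whose distance lies in $[c_1,1/N_1)$. By~\eqref{eq:energy}, a rise from $0$ to $1$, or from $-1$ to $0$, takes time at least $1/N_1$. Hence $|U_j|\le1$ between the two times.

\emph{Case 2: over some piece, the graph stays in a band with $\psi\le N$.} Integrating~\eqref{eq:talweg} in $v$ and using (F1) shows that the band has height at most $CN$. So $|U_j|\le CN$ along the trajectory on that piece, where $v_j$ bounds the band.

\emph{Case 3: over some piece, the graph stays in a band with $\psi>N$.} Along the trajectory $|\nabla_yV|\ge\psi>N$. The vector $\nabla_yW$ is a positive multiple of $\nabla_yV$, and its norm is at least $D^{-1/2}$ by~\eqref{eq:talweg}. For $N>1+N_0$ we get
\[
\frac d{d\tau}W\le N_0-|\nabla_yW|\big(|\nabla_yV|-1-N_0\big)\le N_0-\frac{N-1-N_0}{\sqrt D}.
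\]
Choose $N$ so that the right side is less than $-2/c_1$. Since $|W|\le1$, this case is impossible.

Thus some $U=U_j$ is bounded by $C$ along the trajectory on an interval of length at least $c_1$. Apply Lemma~\ref{lemm:time} once more, on $\{|U|\le C\}$. On the resulting interval $I$ we have $|\partial_\tau U|\le C(1+|\nabla_yU|)$ along the trajectory. As in~\eqref{eq:energy}, $u'\le C-\frac12|\nabla_yU|^2$. Integrating proves the lemma.
\end{proof}

\subsection{Compactness}

\begin{lemm}[\textbf{Limits are smooth somewhere}]
\label{lemm:compact}
Let $V_j(\tau,y)$ be polynomials of bounded degree. Let $y_j:[0,1]\to\B$ be Lipschitz with $|y_j'+\nabla_yV_j(\tau,y_j)|\le1/j$ almost everywhere. Then a subsequence of $(y_j)$ converges uniformly, on some interval of positive length, to a $C^\infty$ curve.
\end{lemm}

\begin{proof}
Apply Lemma~\ref{lemm:energy} to get $U_j$ and $u_j$. After passing to a subsequence, its conclusions hold on a common closed interval $I$. Put $X_j(\tau)=(\tau,y_j(\tau))$ and $\pi_j=\nabla U_j(X_j)$. The functions $\pi_j$ and $y_j'$ are bounded in $L^2(I)$. Along a further subsequence:
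\begin{itemize}
\item $X_j\to X=(\tau,y)$ uniformly and weakly in $H^1$, and $\pi_j\to\pi$ weakly in $L^2$. Thus $-y'$ is the $y$-component of $\pi$.
\item $u_j\to u$ pointwise, by Helly's theorem, and $u(\tau)-C\tau$ is nonincreasing.
\item The compact sets $\Lambda_j=\{(Z,U_j(Z),\nabla U_j(Z)):Z\in I\times\B\}$ converge to a closed semialgebraic set $\Lambda$, by (F3).
\end{itemize}

\emph{Step 1: a chain rule on $\Lambda$.} Let $\beta(t)=(Z,w,\varpi)(t)$ be a $C^1$ semialgebraic arc in $\Lambda$, defined on a compact interval. We claim that
\begin{equation}
\label{eq:chain}
w'=\ip{\varpi}{Z'} .
\end{equation}
Select a point $\beta_j(t)\in\Lambda_j$ nearest to $\beta(t)$. The functions $\beta_j-\beta$ have bounded complexity and tend to zero uniformly. By (F1), $\beta_j'\to\beta'$ in $L^1$. Each $\beta_j$ satisfies~\eqref{eq:chain} outside a finite set, so $\beta$ satisfies it too.

Let $\Lambda^0$ be the projection of $\Lambda$ to the coordinates $(Z,w)$. Its fiber over each $Z$ is finite. Otherwise the fiber would contain an interval, and selection would give an arc in $\Lambda$ with $Z'=0$ and $w'=1$.

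\emph{Step 2: localization.} Among the semialgebraic sets that contain the image under $X$ of some subinterval of $I$, choose one, $\cM$, of least dimension. Shrink $I$ to that subinterval. If $E$ is a semialgebraic set of smaller dimension, then $X^{-1}(\overline E)$ is closed and has empty interior. We may therefore shrink $I$ to avoid any such set.

Using (F2), we may now assume that $\cM$ is a $C^\infty$ manifold, and that the part of $\Lambda^0$ over $\cM$ is the union of the graphs of smooth functions $w_1<\dots<w_l$. We may also assume that
\begin{equation}
\label{eq:proj}
\ip{\varpi}{\zeta}=dw_i(Z)\zeta\qquad\text{whenever }Z\in\cM,\ \ (Z,w_i(Z),\varpi)\in\Lambda,\ \ \zeta\in T_Z\cM .
\end{equation}
Indeed, the set of $Z$ at which~\eqref{eq:proj} fails is semialgebraic. If it had the dimension of $\cM$, we could select a violating $\varpi(Z)$ that is $C^1$ on an open subset of $\cM$, with $i$ fixed. This contradicts~\eqref{eq:chain} along arcs in that subset.

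\emph{Step 3: the limit stays on one graph.} For every $\tau$, each finite cluster point $\varpi$ of $(\pi_j(\tau))$ satisfies $(X(\tau),u(\tau),\varpi)\in\Lambda$. By Fatou's lemma such a point exists for almost every $\tau$. Hence $u(\tau)=w_{i(\tau)}(X(\tau))$ almost everywhere. The functions $w_i\circ X$ are continuous and uniformly separated on the compact interval $I$, and $u-C\tau$ is nonincreasing. So the index $i(\tau)$ is nonincreasing. After shrinking $I$ it is constant, and we write $w$ for the corresponding function.

\emph{Step 4: the limiting equation.} Let $\Pi(\tau)$ be the orthogonal projection onto $T_{X(\tau)}\cM$, and let $\nabla_\cM w$ be the gradient of $w$ on $\cM$. By~\eqref{eq:proj} and Step~3, for each $N$,
\[
\mathbf 1_{\{|\pi_j|\le N\}}\big(\Pi\pi_j-\nabla_\cM w(X)\big)\to0\quad\text{almost everywhere.}
\]
The $L^2$ bound then gives $\Pi\pi_j\to\nabla_\cM w(X)$ in $L^1$. Thus $\Pi\pi=\nabla_\cM w(X)$. For almost every $\tau$ we conclude that
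\[
X'\in T_X\cM,\qquad d\tau(X')=1,\qquad \ip{X'}{\zeta}=-dw(X)\zeta\quad\text{for all }\zeta\in T_X\cM\text{ with }d\tau(\zeta)=0 .
\]
On the open subset of $\cM$ where $d\tau$ does not vanish, these three conditions define a smooth vector field. The curve meets that subset, and after shrinking $I$ it stays there. So $X$ solves a smooth differential equation and is $C^\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:flat}}

We first show that there is $c_0\in(0,1/2)$ with the following property.
\begin{quote}
$(*)$ Let $V(\tau,y)$ be a polynomial of degree at most $d\nu$, and let $y:[0,1]\to\B$ be Lipschitz with $|y'+\nabla_yV|\le c_0$. Then on some interval of length $\vartheta\in[c_0,1/2]$, the curve $y$ is within $\vartheta^\nu$ of a polynomial curve of degree at most $\nu$.
\end{quote}
Otherwise there is a counterexample $(V_j,y_j)$ for each $c_0=1/j$. By Lemma~\ref{lemm:compact}, a subsequence converges uniformly on some interval to a smooth curve. On a subinterval of small length $\vartheta$, the limit is within $C\vartheta^{\nu+1}\le\vartheta^\nu/2$ of its Taylor polynomial of degree $\nu$. This contradicts the choice of $y_j$ for large $j$.

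We now iterate $(*)$, starting from $I=[0,1]$ and $\gamma=0$. Suppose that $I=[t_0,t_0+\varrho]$ with $\varrho>h$, and that $|x-\gamma|\le\varrho^\nu$ on $I$. With $t=t_0+\varrho\tau$, put
\[
y(\tau)=\frac{x(t)-\gamma(t)}{\varrho^{\nu}},\qquad V(\tau,y)=\varrho^{1-2\nu}f\big(\gamma(t)+\varrho^\nu y\big)+\varrho^{1-\nu}\ip{\gamma'(t)}{y}.
\]
The polynomial $V$ has degree at most $d\nu$, and $|y'+\nabla_yV|=\varrho^{1-\nu}|x'+\nabla f(x)|\le c_0$. So $(*)$ gives a subinterval of length $\vartheta\varrho$ on which $x$ is within $(\vartheta\varrho)^\nu$ of a new polynomial curve of degree at most $\nu$. We stop at the first length that is at most $h$. That length is at least $c_0h$.\qed

\section{Convergence Analysis for Section~\ref{sec:frame}}
\label{app:frame}

\subsection{Reduction to an Approximate Gradient Flow}

Put $S=(J_0J_0^\top)^{1/2}$ and $\bar J=S^{-1}J_0$, so that $\bar J\bar J^\top=I$. Define
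\[
f(x)=\ell(Sx),\qquad x(\theta)=S^{-1}z(\theta_0)+\bar J(\theta-\theta_0).
\]
Let $\theta(t)$ be the piecewise linear curve with $\theta(k\eta)=\theta_k$. Write $x(t)=x(\theta(t))$ and $\chi=T^{-A/2}$. Let $\cN$ be the event that $|\xi_k|\le\sigma T$ for all $k<T/\eta$.

\begin{lemm}[\textbf{Reduction}]
\label{lemm:red}
Suppose that $D$, $1/\lambda$, $\log(1/\eta)$, $100(1+\cL(\theta_0))$ and the absolute values of the coefficients of $\ell$ are at most $T$. Suppose that $\eta,\sigma,\omega\le T^{-A}$, where $A$ is large in terms of $\deg\ell$.
\begin{itemize}
\item[(a)] On the ball of Condition~\ref{cond:lin}, $|z-Sx|\le\chi$ and $|\cL-f\circ x|\le\chi$, and the map $\nabla\cL-\bar J^\top\nabla f\circ x$ is $\chi$-Lipschitz.
\item[(b)] $\Pr(\cN)\ge1-1/(2T)$. On $\cN$, for $t\le T$, we have $|\theta(t)-\theta_0|\le T/2$ and
\begin{equation}
\label{eq:flow}
|x'+\nabla f(x)|\le\chi,\qquad \frac d{dt}f(x)\le-\frac12|\nabla f(x)|^2+\frac12\chi^2,\qquad \int_0^T|\nabla f(x)|^2\le2\cL(\theta_0)+1 .
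\end{equation}
In particular, $\cL(\theta(t'))\le\cL(\theta(t))+1/T$ for $t\le t'\le T$.
\end{itemize}
\end{lemm}

\begin{proof}
On the ball, $\|J-J_0\|\le\omega T$. So $z-Sx$ is $\omega T$-Lipschitz and has norm at most $\omega T^2$. The first three derivatives of $\ell$ are at most $T^C$ on the relevant range, with $C$ depending only on $\deg\ell$. Hence $J^\top\nabla\ell(z)-J_0^\top\nabla\ell(Sx)$ has norm and Lipschitz constant at most $\omega T^C$. This proves (a).

Gaussian concentration gives $\Pr(\cN^c)\le(T/\eta)e^{-(T-1)^2/2}\le1/(2T)$. On $\cN$, as long as $\theta(t)$ is in the ball,
\[
|\theta'+\bar J^\top\nabla f(x)|\le(\eta+\sigma+\omega)T^C\le\chi .
\]
This gives the first two inequalities in~\eqref{eq:flow}, and the third follows because $f\ge0$. Therefore
\[
|\theta(t)-\theta_0|\le\sqrt{t(2\cL(\theta_0)+1)}+1\le T/2,
\]
and the curve never leaves the ball.
\end{proof}

The next lemma is the coupling argument of~\citep{jin17}, phrased with a quadratic form.

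\begin{lemm}[\textbf{Coupling}]
\label{lemm:couple}
In the setting of Lemma~\ref{lemm:red}, fix $k,N$ with $k+N<T/\eta$ and $\mu\in(0,1/\eta]$. Let a unit vector $e$ and symmetric matrices $\Sigma_j$ be determined by $\theta_k$, with $\|\Sigma_j\|\le1$ and $\Sigma_{k+1}e=e$. For two runs, let $\Delta_j$ be the difference of their $j$-th iterates and put $Q_j=\ip{\Sigma_j\Delta_j}{\Delta_j}$. Let $\mathcal E\subseteq\cN$ be an event. Suppose that any two noise sequences in $\mathcal E$ that differ only in $\ip{\xi_k}{e}$ satisfy $Q_{j+1}\ge(1+\eta\mu)Q_j$ for $k<j\le k+N$. Then
\[
\Pr(\mathcal E)\le\frac{T\sqrt p}{\eta\sigma}\,e^{-\eta\mu N/4}.
\]
\end{lemm}

\begin{proof}
We have $Q_{k+1}=|\Delta_{k+1}|^2$ and $Q_{k+N+1}\le T^2$, so $|\Delta_{k+1}|\le Te^{-\eta\mu N/4}$. Given all the other noise, $\mathcal E$ thus confines $\ip{\xi_k}{e}$ to an interval of length $Te^{-\eta\mu N/4}/\eta$. The conditional density of this variable is at most $\sqrt p/\sigma$.
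\end{proof}

\subsection{A Long Period of Small Radius}

In the rest of this appendix, constants may depend on $\ell$ and $\lambda$, and $T$ is large. Put $r(t)=1+\max_{t'\le t}|x(t')|$. On $\cN$ we have $r(t)\le C\sqrt t$ for $t\ge1$.

\begin{lemm}[\textbf{Small radius}]
\label{lemm:radius}
There is $b\in(0,1/4)$, depending only on $\ell$ and $\lambda$, such that on $\cN$ some $t_*\in[\sqrt T,T]$ satisfies $r(t_*)^2\le t_*T^{-b}$.
\end{lemm}

\begin{proof}
We first derive a gradient inequality of the type studied in~\citep{dg}. By~\citep{kos}, only finitely many values $v$ are limits of $\ell(z_j)$ along sequences with $(1+|z_j|)|\nabla\ell(z_j)|\to0$. For every other value $v$ of $\ell$, the infimum $\psi(v)$ of $(1+|z|)|\nabla\ell(z)|$ on $\{\ell=v\}$ is positive. Select a point $z(v)$ of that level set at which this quantity is at most $2\psi(v)$.

The selection is $C^1$ outside a nonempty finite set $\cC$. Its Puiseux expansions at the points of $\cC$ give $|z'|/(1+|z|)\le C/\dist(v,\cC)$ on any bounded range of $v$. Since $\ip{\nabla\ell(z(v))}{z'(v)}=1$, we get $\psi(v)\ge c\dist(v,\cC)$. Hence, along the trajectory,
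\begin{equation}
\label{eq:kl}
(1+|x|)\,|\nabla f(x)|\ge c\dist(f(x),\cC).
\end{equation}

Let $E$ be the set of times at which $\dist(f(x),\cC)<T^{-2b}$. Outside $E$, inequality~\eqref{eq:kl} gives $|\nabla f|\ge2\chi$. There $|x'|\le2|\nabla f|$ and $\frac d{dt}f\le-\frac12|\nabla f|^2$. The substitution $v=f(x(t))$ gives
\[
\int_{[0,T]\setminus E}\frac{|x'|}{1+|x|}\,dt\le C\int_0^{C}\frac{\mathbf 1\{\dist(v,\cC)\ge T^{-2b}\}}{\dist(v,\cC)}\,dv\le C(1+b\log T),
\]
with $C$ independent of $b$. The same substitution and~\eqref{eq:flow} give $\int_E|x'|^2\le CT^{-2b}$.

Suppose that $r(t)>\sqrt t\,T^{-b/2}$ on all of $[\sqrt T,T]$. Since $(\log r)'\le|x'|/r$, the Cauchy--Schwarz inequality on $E$ yields
\[
\Big(\frac14-\frac b2\Big)\log T-C\le\log\frac{r(T)}{r(\sqrt T)}\le C(1+b\log T)+CT^{-b/2}\sqrt{\log T}.
\]
This is false when $b$ is small and $T$ is large.
\end{proof}

\subsection{Instability on Flat Windows}

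Put $\beta=b/4$ and $a=\beta/2$. Fix a constant $B$ that is large in terms of $\deg\ell$, and put $\nu=\lceil(B+1)/\beta\rceil$. The constant $A$ is chosen last. Call an interval $I\subseteq[0,T]$ \emph{flat} if $|I|\ge4$ and $x$ is within $T^{-B}$, on $I$, of a polynomial curve of degree at most $\nu$.

\begin{lemm}[\textbf{Curvature on flat windows}]
\label{lemm:unstable}
With probability at least $1-1/T$, the event $\cN$ holds and every flat interval $I$ contains a time $t$ with $\lmin(\nabla^2f(x(t)))\ge-T^\beta/|I|$.
\end{lemm}

\begin{proof}
Suppose that $\cN$ holds and some flat interval violates the conclusion. Shrink it by at most half, to an interval $I$ with integer endpoints. The approximating curve is bounded by $T$ on $I$, so we may replace it by a member $\gamma$ of a fixed $T^{-B}$-net of such curves. There are at most $T^C$ pairs $(I,\gamma)$. For the resulting pair,
\begin{equation}
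\label{eq:tube}
|x-\gamma|\le2T^{-B}\quad\text{on }I,
\end{equation}
and $H(t)=\nabla^2f(\gamma(t))$ satisfies $\lmin(H(t))\le-\mu$ on $I$, where $\mu=T^\beta/(4|I|)$. Fix a pair with the latter property. We bound the probability of the event $\mathcal E$ that $\cN$ and~\eqref{eq:tube} hold.

Split $(-\mu,-\mu/2)$ into $D+1$ equal open slots. At each time, some slot contains no eigenvalue of $H(t)$. The matrix $H(t)$ is a polynomial of bounded degree in $t$. By (F1), one slot is free of eigenvalues on a subinterval $I'$ with $|I'|\ge c|I|$. Let $-\alpha$ be its midpoint. The matrix function $\sign(H(t)+\alpha)$ is smooth on $I'$, has norm one, and has bounded complexity. By (F1) again, we can shrink $I'$ by a constant factor so that its derivative has norm at most $C/|I|$.

On $\R^p$, put $\hat H=\bar J^\top H\bar J$ and $\Sigma=-\sign(\hat H+\alpha)$. The matrix $\hat H$ is orthogonally equivalent to $H\oplus0$, through a change of basis that does not depend on $t$. Therefore, on $I'$,
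\begin{equation}
\label{eq:cone}
-\Sigma\hat H=\alpha\Sigma+|\hat H+\alpha|,\qquad |\hat H+\alpha|\succeq\frac{\mu}{4(D+1)}I,\qquad\|\Sigma'\|\le\frac C{|I|},
\end{equation}
where $|\hat H+\alpha|$ is the matrix absolute value. Let $k$ be the first step with $k\eta\in I'$, and put $\Sigma_j=\Sigma(j\eta)$. Since $\lmin(H)<-\alpha$, there is a unit vector $e$ with $\Sigma_{k+1}e=e$.

Consider two runs in $\mathcal E$ that differ only in $\ip{\xi_k}{e}$. By~\eqref{eq:tube} and Lemma~\ref{lemm:red}(a), for the steps $j>k$ in $I'$,
\[
\big|\Delta_{j+1}-\Delta_j+\eta\hat H(j\eta)\Delta_j\big|\le\eta(T^{C-B}+\chi)|\Delta_j|\le\frac{\eta}{T}|\Delta_j| .
\]
Expanding $Q_{j+1}$ and using~\eqref{eq:cone} and $|I|\le T$, we get
\[
Q_{j+1}\ge(1+2\eta\alpha)Q_j+\eta\Big(\frac{\mu}{2(D+1)}-\frac C{|I|}-\eta T^C\Big)|\Delta_j|^2 .
\]
The last bracket is positive because $\mu|I|=T^\beta/4$ is large. Also $Q_{k+1}\ge0$ and $2\alpha\ge\mu$. So Lemma~\ref{lemm:couple} applies with $\eta N\ge c|I|$, and
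\[
\Pr(\mathcal E)\le T\exp\big(T^{a}-cT^\beta\big).
\]
The sum of these bounds over all pairs is at most $1/(2T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:frame}}

Work on the event of Lemma~\ref{lemm:unstable}. Part (b) is contained in Lemma~\ref{lemm:red}. Take $t_*$ from Lemma~\ref{lemm:radius}, and put $r_*=r(t_*)$.

The curve $\tau\mapsto x(t_*\tau)/r_*$ maps $[0,1]$ into $\B$. Up to an error of at most $T\chi$, it follows the gradient flow of the polynomial $t_*r_*^{-2}f(r_*\,\cdot)$. For large $A$, Theorem~\ref{theo:flat} applies with $h=T^{-\beta}$. Since $r_*h^\nu\le T^{-B}$, it gives a flat interval $I\subseteq[0,t_*]$ with
\[
|I|\ge c_0t_*T^{-\beta}\ge c_0r_*^2T^{3\beta}.
\]

The approximating curve satisfies $|\gamma'|\le Cr_*/|I|$ on $I$, by Markov's inequality for polynomials. The map $t\mapsto\nabla f(x(t))$ is $T^C$-Lipschitz, with $C$ depending only on $\deg\ell$. Average the first inequality in~\eqref{eq:flow} over a subinterval of length $T^{-B/2}$ that contains $t$. For every $t\in I$ this gives
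\[
|\nabla f(x(t))|\le\frac{Cr_*}{|I|}+2T^{-B/2}+T^{C-B/2}+\chi\le\frac{C'r_*}{|I|}.
\]
At the time $t\in I$ provided by Lemma~\ref{lemm:unstable}, we therefore have
\[
r_*|\nabla f(x(t))|\le CT^{-3\beta},\qquad r_*^2\,\lmin\big(\nabla^2f(x(t))\big)\ge-CT^{-2\beta}.
\]
The norms of $S$ and $S^{-1}$ are at most $\lambda^{-1/2}$. If $k\eta$ is the grid time nearest to $t$, then $|z(\theta_k)-Sx(t)|\le2\chi$. Hence $z(\theta_k)$ is scale-free $CT^{-2\beta}$-stationary, and $CT^{-2\beta}\le T^{-a}$.\qed

\section{Analysis for Deep Operator Networks}
\label{app:don}

In this appendix, constants depend only on $L$ and $\phi$.

\subsection{Proof of Lemma~\ref{lemm:wide}}

The matrix $J$ is block diagonal, so we treat one network, with inputs $u_i$.

\emph{Positivity.} Put $\Sigma^{(0)}=(\ip{u_i}{u_j})_{ij}$ and $\Sigma^{(l)}=\mathbb E[\phi(h)\phi(h)^\top]$ for $h\sim N(0,\Sigma^{(l-1)})$. Suppose that $\sum_ic_i\phi(\ip{w}{u_i})=0$ for all $w$, with $c_1\ne0$. For each $i>1$, take a finite difference in $w$ along a vector orthogonal to $u_i$ but not to $u_1$. This shows that all differences of $\phi$ of order $n-1$ vanish, so $\phi$ is a polynomial, which is excluded. Hence $\Sigma^{(1)}\succ0$. If $\Sigma^{(l-1)}\succ0$, then $h$ has full support, and $\Sigma^{(l)}\succ0$ because $\phi$ is not constant.

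\emph{Concentration.} Given layer $l-1$, each entry of the empirical Gram matrix of layer $l$ is an average of $m$ independent terms of bounded variance. Its mean is a locally $\frac12$-H\"older function of the corresponding $2\times2$ block of the previous Gram matrix. Apply Chebyshev's inequality layer by layer. For the stated widths, with probability at least $1-\delta/16$, all features satisfy $|\alpha^{(l)}|\le C\sqrt m$ and the last Gram matrix is within $\lambda_0/2$ of $\Sigma^{(L-1)}$. The output layer alone then gives $J_0J_0^\top\succeq(\lambda_0/2)I$. Also $\mathbb E|z(\theta_0)|^2\le CD$, so $|z(\theta_0)|^2\le CD/\delta$ with probability at least $1-\delta/16$.

\emph{Near-linearity.} With probability $1-Ce^{-cm}$, we have $\|W^{(l)}\|\le C\sqrt m$ for all $l\ge2$. On the ball of radius $T\le\sqrt m$, this bound and the feature bound persist, and all pre-activation vectors $h^{(l)}$ are $C$-Lipschitz in $\theta$.

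Fix an input and an output coordinate. Let $c^{(l)}$ be the derivative of that output with respect to $\alpha^{(l)}$, and put $b^{(l)}=\phi'(h^{(l)})\odot c^{(l)}$. Both have norm at most $C$. At initialization, given the hidden layers, $c^{(l)}$ is a centered Gaussian vector with covariance at most $(C/m)I$. So, with probability at least $1-\delta/16$, all these vectors satisfy $|c^{(l)}|_\infty\le\log m/\sqrt m$.

We now induct downward. The vector $c^{(L-1)}$ is $m^{-1/2}$-Lipschitz in $\theta$. Suppose that $c^{(l)}$ is $\omega'$-Lipschitz, with $\omega'\ge\log m/\sqrt m$. Then $|c^{(l)}|_\infty\le2\omega'T$ on the ball. So $b^{(l)}$ and $c^{(l-1)}=W^{(l)\top}b^{(l)}/\sqrt m$ are $C\omega'T$-Lipschitz. The gradient of the output consists of the blocks $b^{(1)}\alpha^{(0)\top}$, $b^{(l)}\alpha^{(l-1)\top}/\sqrt m$ and $\alpha^{(L-1)}/\sqrt m$. It therefore has norm at most $C$ and Lipschitz constant at most $CT^L\log m/\sqrt m$. Summing squares over the $D$ outputs gives $\|J_0\|^2\le CD$ and the stated $\omega$.\qed

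\subsection{Proof of Theorem~\ref{theo:poly}}

Condition on the event of Lemma~\ref{lemm:wide}. For large $A$, Lemmas~\ref{lemm:red} and~\ref{lemm:couple} apply with $A/4$ in place of $A$, so $\chi$ is an arbitrarily small power of $T$. Note that $\log T\le P$.

Write $f(x)=|R(x)|^2$, where $R(x)=\mathcal B(x,x)-\tilde Y$ is the weighted residual and $\mathcal B$ is a symmetric bilinear map of norm at most $P^C$. Let $R'(x)=2\mathcal B(x,\cdot)$, and define $\mathcal S(R)$ by $\ip{\mathcal S(R)u}{v}=4\ip{R}{\mathcal B(u,v)}$. Since $R$ is quadratic,
\begin{equation}
\label{eq:secant}
\nabla f(x)-\nabla f(\tilde x)=\bar H(x-\tilde x),\qquad \bar H=2R'(\bar x)^\top R'(\bar x)+\mathcal S(\bar R),
\end{equation}
where $\bar x=(x+\tilde x)/2$ and $\bar R=(R(x)+R(\tilde x))/2$. On $\cN$ we have $|R|\le P^C$ along the trajectory.

\emph{Uniform negative curvature.} If $f(x)\ge\varepsilon/2$, then some pair $(i,j)$ has $|\rho_{ij}|\ge P^{-C}$, in the notation of~\eqref{eq:hess}. Since $K>q_i+n_j$, there is a unit vector $v$ orthogonal to every $g_{j'}$ with $(i,j')\in\Omega$ and every $f_{i'}$ with $(i',j)\in\Omega$. In the direction $\dot f_i=v$, $\dot g_j=-\sign(\rho_{ij})v$, expression~\eqref{eq:hess} equals $-4|\rho_{ij}|$. Hence $\lmin(\nabla^2f(x))\le-\mu$, with $\mu=P^{-C}$.

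\emph{Stalling is unlikely.} Put $\tau=100P/\mu$, and let $\zeta=P^{-C'}$ with $C'$ large. Write $x_k=x(k\eta)$. Call a step $k$ with $k\eta+\tau\le T$ \emph{stalled} if $f(x_k)\ge\varepsilon/2$, $|\nabla f(x_k)|\le\zeta$, and $|x(t)-x_k|\le\zeta$ for all $t\in[k\eta,k\eta+\tau]$. For such $t$, put $u=x(t)-x_k$. On $\cN$,
\[
|R(x(t))-R(x_k)|^2=f(x(t))-f(x_k)-\ip{\nabla f(x_k)}{u}-2\ip{R(x_k)}{\mathcal B(u,u)}\le P^C\zeta^2 .
\]

Let $H=\nabla^2f(x_k)$. Choose $\alpha$, $\hat H$, $\Sigma$ and $e$ as in Lemma~\ref{lemm:unstable}, now independent of time. Define $|u|_H^2=\ip{|H+\alpha|u}{u}$. The spectral gap and the identity $2R'(x_k)^\top R'(x_k)=H-\mathcal S(R(x_k))$ give
\[
|u|^2+|R'(x_k)u|^2\le P^C|u|_H^2\qquad\text{for all }u .
\]
Take two runs in $\cN$ that are stalled at $k$ and differ only in $\ip{\xi_k}{e}$. In~\eqref{eq:secant}, both $\|R'(\bar x)-R'(x_k)\|$ and $|\bar R-R(x_k)|$ are at most $P^C\zeta$. So, for all $u$ and $v$,
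\[
|\ip{u}{(\bar H-H)v}|\le P^C\zeta\,|u|_H|v|_H\le\tfrac12|u|_H|v|_H .
\]
This bound does not involve the size of $x_k$. The matrix $\sign(H+\alpha)$ preserves $|\cdot|_H$. By~\eqref{eq:cone},
\[
Q_{j+1}\ge(1+2\eta\alpha)Q_j+\eta\ip{|\hat H+\alpha|\Delta_j}{\Delta_j}-\eta(2\chi+\eta T^C)|\Delta_j|^2\ge(1+\eta\mu)Q_j .
\]
Apply Lemma~\ref{lemm:couple} with $\eta N\ge\tau/2$, and take a union bound over $k$. With probability at least $1-1/T$, the event $\cN$ holds and no step is stalled.

\emph{Counting.} Suppose also that $f(x(t))\ge\varepsilon/2$ on all of $[0,T]$, and consider any interval of length $2\tau$. Either $|\nabla f|\ge\zeta/2$ throughout its first half, or some step in that half has $|\nabla f|\le\zeta$. In the second case $x$ moves by more than $\zeta$ within time $\tau$. In both cases $\int|\nabla f|^2\ge\zeta^2/(4\tau)$ over the interval. By~\eqref{eq:flow}, $T\le P^C\tau^2/\zeta^2$, which is false for large $A$. So $f(x(t))<\varepsilon/2$ at some time, and Lemma~\ref{lemm:red} gives $\cL(\theta_{T/\eta})\le\varepsilon$.\qed

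\section{Analysis Below the Threshold}
\label{app:fail}

We prove Theorem~\ref{theo:fail}. Take $n=M=K+1$, and let $\Omega$ contain every pair except $(K+1,K+1)$. The labels are
\[
Y=\begin{pmatrix}I_{K-1}&0&0\\0&-1/10&1\\0&1&*\end{pmatrix}.
\]
Setting the missing entry to $-10$ gives a matrix of rank $K$, so $\min\ell=0$. The first $K$ rows have weight $w_0=(K+1)^{-2}$, and the last row has weight in $(w_0,2w_0]$.

\emph{The trap.} Let $F$ and $G$ be the $K\times K$ matrices with rows $f_1,\dots,f_K$ and $g_1,\dots,g_K$. Deleting row $K+1$ and column $K$ from $Y$ leaves the identity, and so does deleting row $K$ and column $K+1$. If $\ell<w_0$, the residual has Frobenius norm less than one, so the corresponding two blocks of predictions are invertible. Thus $F$ and $G$ are invertible, and $\det(FG^\top)$ keeps its sign along any continuous path in $\{\ell<w_0\}$.

The leading $K\times K$ block of $Y$ has negative determinant and least singular value $1/10$. Hence $\det(FG^\top)>0$ forces $\ell\ge w_0/100$. Define the open set
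\[
\mathcal O=\{z:\ \ell(z)<0.95\,w_0,\ \det(FG^\top)>0\}.
\]
It contains no critical point. Indeed, at a critical point the derivatives in $f_{K+1}$ and $g_{K+1}$ force the residuals in the last row and column to vanish, and the derivatives in $f_1,\dots,f_K$ then force the rest to vanish.

A gradient flow of $\cL$ whose output ever lies in $\mathcal O$ has loss at least $w_0/100$ at all times. By Lemma~\ref{lemm:red}(b), the iteration~\eqref{eq:pgd} then has loss at least $w_0/100-1/T\ge w_0/200$ up to time $T$. It remains to choose the inputs so that $\mathcal O$ is reached with high probability.

\emph{The wide limit.} Fix $K$ pairwise non-parallel unit inputs for each network. Let $u_{K+1}$ make an angle $\iota\ge0$ with $u_K$, and let $y_{K+1}$ make the same angle with $y_K$. As $m\to\infty$, the output $z(\theta_0)$ converges in law to a centered Gaussian vector. Its covariance on each network is $s^2\Sigma^{(L-1)}\otimes I_K$. By the convergence of the NTK at initialization~\citep{jacot,yang}, $J_0J_0^\top$ converges in probability to a deterministic matrix
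\[
\Theta_\iota=\diag(\Theta_f\otimes I_K,\ \Theta_g\otimes I_K).
\]
The kernels $\Theta_f$ and $\Theta_g$ dominate the corresponding matrices $\Sigma^{(L-1)}$. All these limits are built from Gaussian expectations of $\phi$ and $\phi'$, so they are continuous in $\iota$. Consider the flow $z'=-\Theta_\iota\nabla\ell(z)$, started from the limiting Gaussian vector.

\emph{The case $\iota=0$.} Here $f_{K+1}=f_K$ and $g_{K+1}=g_K$ at all times. The flow becomes a gradient flow for $(F,G)$, preconditioned by the positive definite $K\times K$ kernels $\Theta_f$ and $\Theta_g$ of the distinct inputs. Its starting point has a density. Up to an additive constant, its loss has the form~\eqref{eq:loss}, with other weights in $(0,1]$, on the full $K\times K$ pattern.

The entry $(K,K)$ now carries the label $-1/10$ with weight $w_0$, and the label $1$ with a total weight $Ww_0$, where $2<W\le3$. No other entry has conflicting labels. So the minimizers satisfy
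\[
FG^\top=\diag\Big(1,\dots,1,\frac{W-1/10}{W+1}\Big),\qquad \ell=\frac{W}{W+1}\Big(\frac{11}{10}\Big)^2w_0<0.91\,w_0 ,
\]
and they lie in $\mathcal O$.

Put $U=\Theta_f^{-1/2}F$ and $V=\Theta_g^{-1/2}G$. Direct differentiation shows that $\Xi=U^\top U-V^\top V$ is conserved, as in~\citep{dhl}. The loss bounds $UV^\top$, and
\[
\|U^\top U\|_F^2=\|UV^\top\|_F^2+\ip{U^\top U}{\Xi}.
\]
So the trajectory is bounded, and it converges to a critical point~\citep{loj}. By the center-stable manifold argument of~\citep{lee}, applied to the time-one map, the limit almost surely has a positive semidefinite Hessian. The full $K\times K$ pattern has $\kappa=K$. So Lemma~\ref{lemm:land} with $\varepsilon=0$ shows that the limit is a minimizer. There is therefore a time $t_0$ with $\Pr(z(t_0)\in\mathcal O)>1-\delta/4$.

\emph{Conclusion.} The set $\mathcal O$ is open, and $z(t_0)$ depends continuously on the starting point and the kernel. So the same probability bound holds for some small $\iota>0$, which we now fix. The data then satisfy Assumption~\ref{asmp:act}. For large $m$, some choice of hidden weights gives linearly independent features, so $\min_\theta\cL=\min\ell=0$.

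By Lemmas~\ref{lemm:wide} and~\ref{lemm:red}, with probability at least $1-\delta/2-1/(2T)$, the curve $Sx(t)$ stays within $\chi$ of $z(\theta(t))$ and solves $z'=-J_0J_0^\top\nabla\ell(z)$ up to an error $C\chi$. Gr\"onwall's inequality on $[0,t_0]$ now shows that $z(\theta(t_0))\in\mathcal O$ and $\cN$ hold together with probability at least $1-\delta$, once $A$ is large. The same argument, without the discretization and the noise, applies to gradient flow.\qed

\end{document}
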